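# BROYDEN'S PRECONDITIONER CAN TEND TO A SINGULAR MATRIX FROM AN OPEN SET OF INITIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez proved that an inexact-Newton method with a least-change secant preconditioner eventually needs no inner iterations, provided that the inverses of the preconditioners stay bounded. We show that this proviso cannot be removed, even for generic initial data. We use Broyden's update and left-preconditioned GMRES, started at zero and stopped on the true residual. The forcing terms are assumed to decrease no faster than geometrically and, if $n\ge5$, to be $O(q^k)$ with $\theta^2+q^2<1$, where $\theta$ is the tolerance for the quasi-Newton trial step. Consider any system in $n\ge4$ unknowns whose Jacobian is nonsingular and Lipschitz at a root. We construct an open set of initial points and matrices from which the preconditioners tend to a matrix of rank $n-2$, every trial step is rejected, and every outer iteration costs exactly $n-1$ GMRES iterations. The number $n-1$ cannot be replaced by $n$.

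## 1. INTRODUCTION

Consider the nonlinear system
$$F(x)=0,\tag{1.1}$$
with $n$ equations, $n$ unknowns and Jacobian $J(x)$. When factoring $J(x_k)$ is too expensive, the Newton equation
$$J(x_k)s=-F(x_k)\tag{1.2}$$
is solved approximately by an inner iteration. Following Dembo, Eisenstat, and Steihaug [7], one stops when
$$|J(x_k)s+F(x_k)|\le\theta_k|F(x_k)|.\tag{1.3}$$
Local convergence is superlinear if $\theta_k\to0$, but a decreasing tolerance tends to make the inner iteration longer.

Secant updates can offset this cost by carrying information from one Newton equation to the preconditioner of the next (see [17, 13] and the survey [1]). In the method of Martínez [14], the preconditioner first proposes a quasi-Newton step, and the inner solver is called only if that step fails a test with a fixed tolerance. His theory allows any inner solver and a large class of least-change updates. We take GMRES [18] and Broyden's update [4]. Throughout, $|\cdot|$ is the Euclidean norm or the spectral norm, and arithmetic is exact.

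**Algorithm 1.1.** Let $0<\theta_k<\theta<1$ and $\theta_k\to0$. Given $x_k$ with $F(x_k)\neq0$ and a matrix $B_k$, proceed as follows.

*Step 1.* If $B_k$ is nonsingular and $s_k^Q=-B_k^{-1}F(x_k)$ satisfies
$$|J(x_k)s_k^Q+F(x_k)|\le\theta|F(x_k)|,\tag{1.4}$$
set $s_k=s_k^Q$ and go to Step 3.

*Step 2.* For $j=1,2,\dots$, let $s^j$ minimize $|B_k^{-1}[J(x_k)s+F(x_k)]|$ over
$$\mathcal K_j=\operatorname{span}\{(B_k^{-1}J(x_k))^lB_k^{-1}F(x_k):0\le l<j\}.$$
Let $s_k$ be the first $s^j$ that satisfies (1.3). If $B_k$ is singular, use $I$ in its place in this step.

*Step 3.* Set $x_{k+1}=x_k+s_k$, $y_k=F(x_{k+1})-F(x_k)$, and
$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k}.\tag{1.5}$$

Near a regular root, and under a Lipschitz condition, [14, Theorem 3.4] gives the following result: *if the $B_k$ are nonsingular and $|B_k^{-1}|$ is bounded, then (1.4) holds for all large $k$*. Its attraction is that $B_0$ need not be close to the Jacobian. However, the bound on $|B_k^{-1}|$ is a hypothesis about the run, and the conclusions of [14] leave open how serious the danger of singularity is. Later work treats damping and preconditioned stopping tests [15], or controls the deterioration of a good initial preconditioner [2]. Bounded inverses are also assumed in more recent analyses of Broyden directions, such as [20].

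Singular matrices form a hypersurface, so one might expect the hypothesis to fail only for exceptional data. We prove that it fails on an open set of data, and that the conclusion fails with it. This happens for *every* system with $n\ge4$ that satisfies the smoothness assumption of [14], linear systems included. The forcing terms must satisfy Assumption 2 below, which allows the choice $\theta_k=2^{-k-1}$ of Brown and Saad [3] with any $\theta\in(1/2,\sqrt3/2)$. On our open set every outer iteration takes $n-1$ inner iterations, only one fewer than the worst case without a preconditioner.

The cause is a feedback between the solver and the update. The true residual is $B_k$ times the residual that GMRES minimizes. If $B_k$ is nearly singular, this pushes the next step close to the range of a nearby singular matrix. In our construction, the update along such a step reduces $\det B_k$ by a nearly constant factor, and the process repeats. Our initial matrices are nonsingular but ill-conditioned, and the method never recovers from them.

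Slow convergence of GMRES on a single system is well understood, since any nonincreasing residual curve can occur [10]. Here the algorithm itself generates infinitely many systems, and all of them must remain difficult when the initial data are perturbed. Counterexamples for BFGS such as [6, 11] build a function around a prescribed trajectory, whereas our $F$ is given. Mannel [12] studies limits of Broyden matrices at singular roots, whereas our root is regular. We know of no earlier example in which the conclusion of [14, Theorem 3.4] fails on an open set.

In §2 we analyze a reduced iteration that isolates the feedback. In §3 we show that Algorithm 1.1 follows it, and we prove the main theorem. In §4 we show that the theorem is sharp in two respects. Section 5 contains conclusions.

## 2. A REDUCED ITERATION

The first assumption is that of [14].

**Assumption 1.** $F$ is $C^1$ on an open convex set $\Omega$ containing a root $x_*$, the matrix $J_*=J(x_*)$ is nonsingular, and $|J(x)-J_*|\le L_0|x-x_*|$ on $\Omega$.

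**Assumption 2.** We have $n\ge4$, and $\inf_k\theta_k/q_0^k>0$ for some $q_0>0$. If $n\ge5$, we also have $\sup_k\theta_k/q^k<\infty$ for some $q>0$ with $\theta^2+q^2<1$. If $n=4$, we put $q=0$.

Both assumptions are in force in §§2 and 3. Fix $\mu$ and $\tau>0$ with
$$q^2<\mu<1-\theta^2,\qquad \mu=\frac1{1+\tau^2}.\tag{2.1}$$

After a translation and an orthogonal change of variables, $x_*=0$ and
$$|z|_*:=|J_*z|=|\operatorname{diag}(\sigma_1,\dots,\sigma_n)z|,\qquad0<\sigma_1\le\dots\le\sigma_n.$$
Put $G=J_*^{-1}F$ and $M_k=J_*^{-1}B_k$. Then $G'(x)=I+O(|x|)$. Algorithm 1.1 is unchanged when $(F,B_k)$ is replaced by $(G,M_k)$, except that (1.3) and (1.4) now use $|\cdot|_*$.

Let $m=n-2$ and write $\mathbb R^n=\mathbb R^2\times\mathbb R^m$, with standard bases $e_1,e_2$ and $w_1,\dots,w_m$. For $t\in\mathbb R^m$ put $|t|_*=|(0,t)|_*$. At stage $k$ we set $i=1$ if $k$ is even and $i=2$ if $k$ is odd, and we write $i'=3-i$. The ordering of the $\sigma_j$ gives
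$$\frac{|\tau w_i|_*}{|(e_i,\tau w_i)|_*}\ge\sqrt{1-\mu}>\theta.\tag{2.2}$$

Consider
$$\bar M=\begin{pmatrix}I&0\\T&D\end{pmatrix},\qquad T=[t_1,t_2],\qquad u=(e_i,t_i)=\bar M(e_i,0).\tag{2.3}$$
We have $(\bar M-I)u=(0,Dt_i)$. Broyden's update with $s=y=u$ therefore preserves the form (2.3) and replaces $(T,D)$ by
$$\Phi_k(T,D)=\bigl(T-\mu_kDt_ie_i^T,\ D-\mu_kDt_it_i^T\bigr),\qquad\mu_k=\frac1{1+|t_i|^2}.\tag{2.4}$$
This is the reduced iteration. It multiplies $\det D$ by $\mu_k$. When $D$ is nonsingular,
$$(I-\bar M^{-1})u=(0,t_i).\tag{2.5}$$
Thus the Dennis–Moré condition [8] concerns $Dt_i$, while the test (1.4) concerns $t_i$.

To measure the progress of a Krylov method, define
$$d_i(t,D)=\frac{\min\{|g(D^{-1})t|_*:\deg g\le m-1,\ g(0)=1\}}{|(e_i,t)|_*}.$$
This quantity is invariant under scaling of $D$. It is positive and continuous wherever $D$ is nonsingular and $t$ is a cyclic vector of $D$.

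Let $\deg p\le m$ and $p(0)=1$, and write $p(\lambda)=p(1)+(1-\lambda)g(\lambda)$. By (2.5), the second block of $p(\bar M^{-1})u$ is $[p(1)I+g(D^{-1})]t_i$. Since $p(1)+g(0)=1$,
$$|p(\bar M^{-1})u|_*\ge d_i(t_i,D)\,|u|_*.\tag{2.6}$$

We now define reference matrices. For $0<\alpha<1$ and $k\in\mathbb Z$, let $Z_k\in\mathbb R^{m\times m}$ be given by
$$\begin{aligned}Z_kw_1&=\mu^{\lceil k/2\rceil}(\alpha w_1+w_2+w_3+\dots+w_m),\\ Z_kw_2&=\mu^{\lfloor k/2\rfloor}(w_1+\alpha w_2+w_3+\dots+w_m),\\ Z_kw_j&=jw_j\qquad(3\le j\le m).\end{aligned}\tag{2.7}$$
These matrices are nonsingular, and $Z_{k+1}=Z_k(I-\mu\tau^2w_iw_i^T)$.

**Lemma 2.1.** *Both $w_1$ and $w_2$ are cyclic for every $Z_k$. There exist $\alpha,\gamma\in(0,1)$ and $K_0\ge0$ such that $d_i(\tau w_i,Z_k)>(1+\gamma)\theta$ for all $k\le-K_0$.*

*Proof.* If $w_1$ is not cyclic, there is a complex vector $z\ne0$ with $z^TZ_k=\lambda z^T$ and $z_1=0$. The first column gives $z_2=-\sum_{j\ge3}z_j$. Hence $z_j\ne0$ for some $j\ge3$. Then $\lambda=j$, this index is unique, and $z_2=-z_j\neq0$. The second column now gives $j=\mu^{\lfloor k/2\rfloor}(\alpha-1)<0$, a contradiction. The argument for $w_2$ is symmetric.

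Let $k\to-\infty$ with fixed parity, and put $\nu=\mu^{-\lfloor k/2\rfloor}\to0$. The matrix $\nu Z_k$ is block lower triangular. Its leading block is $X\Delta$, where
$$X=\begin{pmatrix}\alpha&1\\1&\alpha\end{pmatrix},\qquad\Delta=I\ \text{ or }\ \operatorname{diag}(\mu,1).$$
Let $g$ attain the minimum in $d_i(w_i,\nu Z_k)$, and put $r=g((\nu Z_k)^{-1})w_i$. Comparison with $g=1$ gives $|r|\le\sigma_n/\sigma_1$.

Write $g=g_1+\chi g_2$, where $\chi$ is the characteristic polynomial of $(X\Delta)^{-1}$, $\deg g_1\le1$, and $\deg g_2\le m-3$ (so $g_2=0$ if $m=2$). Then
$$(r_1,r_2)=g_1(0)e_i+g_1'(0)(X\Delta)^{-1}e_i.\tag{2.8}$$
The two vectors on the right are independent, so the coefficients of $g_1$ are bounded.

For $j\ge3$, the matrix $\nu Z_k$ has a left eigenvector $z_1w_1+z_2w_2+w_j$ with eigenvalue $\nu j$, where
$$(z_1,z_2)=(1,1)\Delta(\nu jI-X\Delta)^{-1}\longrightarrow-\frac{(1,1)}{1+\alpha}.$$
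Its scalar product with $r$ is $z_i\,g(1/(\nu j))$. Hence $g(1/(\nu j))$ is bounded, and $g_2(1/(\nu j))=O(\nu)$. Interpolating $\lambda\mapsto g_2(\lambda/\nu)$ at the $m-2$ fixed nodes $1/j$ gives $g_2(0)=O(\nu)$. Therefore $g_1(0)\to1$.

The ratio of entry $i$ to entry $i'$ of $(X\Delta)^{-1}e_i$ has modulus at most $\alpha/\mu$. So (2.8) gives $\liminf|r_i|\ge1-\alpha\sigma_n/(\mu\sigma_1)$. By (2.2),
$$\liminf_{k\to-\infty}d_i(\tau w_i,Z_k)\ge\Bigl(1-\frac{\alpha\sigma_n}{\mu\sigma_1}\Bigr)\sqrt{1-\mu},$$
which exceeds $\theta$ for small $\alpha$. □

Fix these $\alpha,\gamma,K_0$. Given an integer $K\ge0$ and numbers $c,\eta>0$, call $(T_k,D_k)_{k\ge0}$ a *perturbed orbit* if
$$\begin{aligned}\bigl|(T_0,D_0)-(\tau[w_1,w_2-cw_1],\ \eta Z_{-2K})\bigr|&\le\eta^2,\\ |(T_{k+1},D_{k+1})-\Phi_k(T_k,D_k)|&\le\eta^2(\mu/2)^k.\end{aligned}\tag{2.9}$$
Here pairs are regarded as $m\times n$ matrices. A finite sequence satisfying (2.9) extends to a perturbed orbit by exact application of the maps $\Phi_k$.

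In the next lemma, $o(\cdot)$ refers to the limit $c\to0$, $\eta/c\to0$ with $K$ fixed. It is uniform in $k$ and in the orbit.

**Lemma 2.2.** *There exists $K$ such that, if $c$ and $\eta/c$ are small enough, every perturbed orbit has the following properties, where $t=T_ke_i$.*

(a) *$|T_k-\tau[w_1,w_2-cw_1]|+|D_k|=o(c)$. The orbit converges, and $\lim D_k$ has rank $m-2$.*

(b) *$D_k$ is nonsingular and $\det D_{k+1}/\det D_k=\mu+o(1)$.*

(c) *The inverses of $D_k$ and of $[t,D_kt,\dots,D_k^{m-1}t]$ have norm at most $\Gamma(2/\mu)^k$, with $\Gamma$ independent of $k$ and of the orbit.*

(d) *$d_i(t,D_k)\ge(1+\gamma)\theta_k$ for all $k\ge0$.*

*Proof.* Choose $\rho,\rho_1$ with
$$\max\{q,\rho_1^2\}<\rho<\sqrt\mu<\rho_1<1.$$
For now $K$ is arbitrary, and $l=k-2K$. Constants in $O(\cdot)$ may depend on $K$, but not on $c,\eta,k$ or the orbit. The letter $C$ denotes constants that are also independent of $K$. How small $c$ and $\eta/c$ must be may depend on $K$.

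*Convergence.* Put
$$\tilde t=T_ke_{i'},\qquad h_k=D_kt/\eta,\qquad\tilde h_k=D_k\tilde t/\eta,\qquad\kappa_k=-\mu_k\,t^T\tilde t.$$
Suppose that the orbit has so far stayed in a small fixed neighborhood of $(\tau[w_1,w_2],0)$. Since $i$ and $i'$ are exchanged at each stage, (2.4) and (2.9) give
$$\begin{aligned}h_{k+1}&=\tilde h_k+\kappa_kh_k+O(\eta(\mu/2)^k),\\ \tilde h_{k+1}&=\mu_k(I-D_{k+1})h_k+O(\eta(\mu/2)^k).\end{aligned}\tag{2.10}$$
If the neighborhood is small enough, $N_k=|h_k|+\mu^{-1/2}|\tilde h_k|$ satisfies $N_{k+1}\le\rho_1N_k+O(\eta(\mu/2)^k)$. So $N_k=O(\rho_1^k)$, and the increments of $(T_k,D_k)$ are $O(\eta\rho_1^k)$.

By induction the orbit never leaves the neighborhood. It moves by $O(\eta)$ in total and has a limit $(T_\infty,D_\infty)$ with $D_\infty T_\infty=0$. In particular,
$$\mu_k=\mu+o(c),\qquad\kappa_k=(1-\mu)c+o(c)>0.\tag{2.11}$$
For each fixed $k$, induction in (2.4) also gives
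$$(T_k,D_k/\eta)\longrightarrow(\tau[w_1,w_2],Z_l)\quad\text{as }c,\eta\to0.\tag{2.12}$$
Thus $N_{2K}\le C$. Restarting the estimates at $k=2K$, we obtain
$$N_k+\eta^{-1}|(T_k,D_k)-(T_\infty,D_\infty)|\le C\rho_1^l\qquad(l\ge0).\tag{2.13}$$

For $j\ge3$ we have $t^Tw_j=O(\eta)$, so summing the increments in (2.4) gives $D_\infty w_j/\eta=jw_j+O(\eta)$. Together with $D_\infty T_\infty=0$, this shows that $D_\infty/\eta=\operatorname{diag}(0,0,3,\dots,m)+o(1)$. Hence there is $S=I+o(1)$, whose first two columns are those of $T_\infty/\tau$, such that
$$S^{-1}D_\infty S=\eta\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad\lambda_1=\lambda_2=0,\quad\lambda_j=j+o(1)\ \ (j\ge3).$$
This proves (a).

*Determinants.* We have $\det(D_{k+1}/\eta)=\mu_k\det(D_k/\eta)+O(\eta(\mu/2)^k)$. Divide by $\mu_0\cdots\mu_k\ge(3\mu/4)^{k+1}$ and sum. This yields
$$\det(D_k/\eta)=(\det Z_{-2K}+O(\eta))\,\mu_0\cdots\mu_{k-1}.$$
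Assertion (b) follows, and Cramer's rule gives the bound on $D_k^{-1}$ in (c).

*Positivity.* Let $\omega_k$ be the smallest entry of the two vectors $S^{-1}h_k$ and $\mu^{-1/2}S^{-1}\tilde h_k$. By (2.7) and (2.12), $\omega_{2K}\ge\alpha\tau/2$. For $l\ge0$, replacing $D_{k+1}$ by $D_\infty$ in (2.10) costs $O(\eta\rho_1^{2l})$. The resulting recurrence acts on each coordinate in the basis $S$ separately, with positive coefficients. So
$$\omega_{k+1}\ge\rho\,\omega_k-O(\eta\rho_1^{2l})$$
as long as $\omega_k\ge0$. Since $\rho_1^2<\rho$, we conclude that
$$\omega_k\ge\alpha\tau\rho^l/4\qquad(l\ge0).\tag{2.14}$$

*Krylov matrices.* Let $l\ge0$, put $\hat D=D_k/\eta$, and consider
$$[\rho_1^lt,\hat Dt,\dots,\hat D^{m-1}t]=[\rho_1^lt,h_k,\hat Dh_k,\dots,\hat D^{m-2}h_k].$$
On the right, replace $t$ by $T_\infty e_i$ and $\hat D$ by $D_\infty/\eta$, keeping $h_k$. By (2.13), this changes the matrix by at most $C\rho_1^{2l}$.

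A combination of the new columns has the form $b\rho_1^lT_\infty e_i+\pi(D_\infty/\eta)h_k$ with $\deg\pi\le m-2$. For $j\ne i$, its $j$th coordinate in the basis $S$ is $\pi(\lambda_j)(S^{-1}h_k)_j$. These $m-1$ nodes $\lambda_j$ are uniformly separated. If the combination has norm at most $1$, then (2.14) and interpolation bound the coefficients of $\pi$ by $C\rho^{-l}$. The $i$th coordinate and (2.13) then give $|b|\le C\rho^{-l}$.

The new matrix therefore has an inverse of norm at most $C\rho^{-l}$. Since $\rho_1^2<\rho$ and $\rho_1<1$, there is $l_0\ge0$, independent of $K$, such that
$$\bigl|[t,\hat Dt,\dots,\hat D^{m-1}t]^{-1}\bigr|\le C\rho^{-l}\qquad(l\ge l_0).\tag{2.15}$$
The finitely many indices with $l<l_0$ are covered by (2.12) and Lemma 2.1. As $\rho>\mu$, this completes (c).

If $g(0)=1$ and $\deg g\le m-1$, then $\hat D^{m-1}g(\hat D^{-1})t$ is a combination of the columns in (2.15) with last coefficient $1$. Since $|\hat D|\le C$,
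$$d_i(t,D_k)\ge\rho^l/C\qquad(l\ge l_0).\tag{2.16}$$

*A better bound for $n=4$.* Now $m=2$ and $D_\infty=0$. Fix a coordinate $j$ and let
$$Y_k=\mu^{-1/2}(S^{-1}\tilde h_k)_j/(S^{-1}h_k)_j>0\qquad(l\ge0).$$
By (2.13) and (2.14), the error terms in (2.10) and the term $D_{k+1}h_k$ are relative errors of size $O(\eta)$ in each coordinate. So (2.11) gives
$$Y_{k+1}=\frac{1+o(c)}{Y_k+c'+o(c)},\qquad c'=\mu^{-1/2}(1-\mu)c.$$
The composition of two consecutive such maps is increasing. It sends a fixed $Y\ge2$ to $Y-(Y^2-1)c'+o(c)<Y$. Since $Y_{2K},Y_{2K+1}\le C$, we have $Y_k\le C$ for all $l\ge0$.

The vector $D_k^{-1}t$ is parallel to $\det[t,h_k]\,\tilde t-\det[t,\tilde h_k]\,t$. Take $j=i'$. By (2.13) and (2.14),
$$\det[t,\tilde h_k]/\det[t,h_k]=\mu^{1/2}Y_k(1+O(\eta)).$$
So the angle between $t$ and the line spanned by $D_k^{-1}t$ is bounded away from zero, and
$$d_i(t,D_k)\ge1/C\qquad(l\ge0,\ n=4).\tag{2.17}$$

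*Choice of $K$.* By Lemma 2.1 there is $c_0>0$ such that $d_i(\tau w_i,Z_l)>c_0$ for $-K_0<l<l_0$. Choose $K$ so large that $2\theta_k\le c_0$ for $l>-K_0$, and also, for $l\ge l_0$,
$$2\theta_k\le\rho^l/C\quad\text{if }n\ge5,\qquad2\theta_k\le1/C\quad\text{if }n=4.$$
This is possible because $\theta_k\to0$ and, for $n\ge5$, $\theta_k$ is at most a fixed multiple of $q^{2K}\rho^l$. For $l\ge l_0$, (d) follows from (2.16) or (2.17). For the finitely many remaining $k$, it follows from (2.12), Lemma 2.1, and the continuity of $d_i$. □

## 3. BROYDEN PRECONDITIONERS WITH A SINGULAR LIMIT

We now perturb the identity block of (2.3) by a matrix of size $\varepsilon$. This keeps GMRES from finding the exact solution at iteration $n-1$. The parameter $c$ governs how fast $\varepsilon$ decreases.

Let $K$ be given by Lemma 2.2, and let $c$ and $\eta/c$ be small. **In this section, $O(Y)$ denotes a quantity of norm at most $\Gamma L^kY$, where $k$ is the current stage.** Here $L\ge1$ depends only on $n$ and $\mu$. The constant $\Gamma$ may depend on $F$ and on all the parameters of §2, but not on $k$ or on the iterates. Likewise, "$\varepsilon$ is small enough" means $\Gamma L^k\varepsilon^{1/2}\le1$ for constants of this kind.

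The only factors below that are unbounded in $k$ are fixed powers of the two norms in Lemma 2.2(c). Hence $L$ does not depend on $c$, and we will be able to choose $c$ after $L$. We use the standard perturbation bounds for full-rank least-squares problems and for invariant subspaces with separated spectra [19, Chapters III and V].

Call $(x,M)$ *admissible at stage $k$* if, for some orthogonal $Q$,
$$Q^TMQ=\begin{pmatrix}I+\Lambda&0\\T&D\end{pmatrix},\qquad Q^TG(x)=\varphi\,(e_i,t_i+\xi),\quad\varphi\ne0,\tag{3.1}$$
where $(T,D)$ is the $k$th term of a perturbed orbit,
$$\varepsilon:=|\Lambda e_i|>0,\qquad|\Lambda e_{i'}|<\varepsilon^{3/2},\qquad|\xi|<\varepsilon^{1/2},\qquad|x|<\varepsilon^2,\tag{3.2}$$
and both entries of $a:=\Lambda e_i/\varepsilon$ exceed $1/2$.

In the next two lemmas, vectors and matrices are written in the basis $Q$. We put $f=G(x)$ and take $\bar M$ and $u$ from (2.3). The *relative residual* of a step $s$ always means $|J(x)s+F(x)|/|F(x)|$.

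**Lemma 3.1.** *Let $(x,M)$ be admissible at stage $k$, with $\varepsilon$ small enough, and put $\zeta=2(\sigma_n/\sigma_1)|Q-I|$. Then $M$ is nonsingular, and the following hold.*

(a) *The relative residual of the trial step is at least $(1-\zeta)|t_i|_*/|u|_*-O(\varepsilon^{1/2})$.*

(b) *Every $s\in\mathcal K_{n-2}$ has relative residual at least $(1-\zeta)d_i(t_i,D)-O(\varepsilon^{1/2})$.*

(c) *The GMRES iterate $s=s^{n-1}$ satisfies*
$$f+G'(x)s=\varphi\beta\,[(e_{i'},t_{i'})+O(\varepsilon)],\qquad\varepsilon/4\le\beta\le2\varepsilon.\tag{3.3}$$

*Proof.* We have
$$\bar M^{-1}=O(1),\quad M^{-1}=\bar M^{-1}+O(\varepsilon),\quad G'(x)=I+O(\varepsilon^2),\quad f/\varphi=u+O(\varepsilon^{1/2}).$$
The tests use the norm $|Qz|_*$, which differs from $|z|_*$ by at most $(\zeta/2)|z|_*$. So (a) follows from (2.5).

Let $v=(e_i,0)$, and let $H$ be the hyperplane orthogonal to $(e_{i'},0)$. It is invariant under $\bar M$, and
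$$\bar M^{j+1}v-\bar M^jv=(0,D^jt_i).$$
By Lemma 2.2(c), the vectors $v,\bar Mv,\dots,\bar M^mv$ form a basis of $H$, and the matrix with these columns has a left inverse of norm $O(1)$. Multiplying by powers of $\bar M^{-1}$, we obtain such left inverses for
$$[\bar M^{-1}u,\dots,\bar M^{-(n-2)}u]\quad\text{and}\quad[\bar M^{-1}v,\dots,\bar M^{-(n-1)}v].\tag{3.4}$$

For $s\in\mathcal K_{n-2}$ we have $f+G'(x)s=p(G'(x)M^{-1})f$, with $\deg p\le n-2$ and $p(0)=1$. Minimizing its norm over $p$ is a least-squares problem. By the bound for the first matrix in (3.4), replacing $(G'(x)M^{-1},f/\varphi)$ by $(\bar M^{-1},u)$ changes the minimum by $O(\varepsilon^{1/2}|\varphi|)$. Now (2.6) gives (b).

For (c), put $A=M^{-1}G'(x)$ and $b=M^{-1}f/\varphi$. GMRES minimizes the Euclidean norm of $r=p(A)b$ over $\deg p\le n-1$, $p(0)=1$, and $f+G'(x)s=\varphi Mr$. The pair $(A,b)$ is within $O(\varepsilon)$ of $(\bar M^{-1},\bar b)$, where
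$$\bar b=(e_i,D^{-1}\xi)\in H,\qquad\bar b=v+O(\varepsilon^{1/2}).$$
The second matrix in (3.4) still has range $H$ and a left inverse of norm $O(1)$ when $v$ is replaced by $\bar b$. By the Cayley–Hamilton theorem on $H$, the problem for $(\bar M^{-1},\bar b)$ has residual zero, and its unique solution is
$$\bar p(\lambda)=(1-\lambda)\det(I-\lambda D).$$
It follows that $p=\bar p+O(\varepsilon)$ coefficientwise, and that $Ab,\dots,A^{n-1}b$ span a hyperplane at an angle $O(\varepsilon)$ from $H$. The residual is orthogonal to that hyperplane, so
$$r=\beta\,[(e_{i'},0)+O(\varepsilon)],\qquad\beta=(e_{i'},0)^Tr.$$

It remains to estimate $\beta$. Let $\psi(\lambda)=\lambda p(\lambda)$. Since $A=M^{-1}+O(\varepsilon^2)$ and $M$ is block lower triangular, the first block of $r$ is
$$\psi((I+\Lambda)^{-1})e_i+O(\varepsilon^2)=\psi(1)e_i-\psi'(1)\Lambda e_i+O(\varepsilon^2).$$
Here $\psi'(1)=-\det(I-D)+O(\varepsilon)$. Hence
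$$\beta=\varepsilon\det(I-D)\,e_{i'}^Ta+O(\varepsilon^2).$$
As $D$ is small and $1/2<e_{i'}^Ta<1$, this lies in $[\varepsilon/4,2\varepsilon]$. Multiplying $r$ by $\varphi M$ gives (3.3). □

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, let $(x^+,M^+)$ be produced by Step 3 with $s=s^{n-1}$. Then (3.1) and (3.2) hold for $(x^+,M^+)$, with $i$ and $i'$ exchanged, and the new data satisfy*
$$Q^+=Q+O(\varepsilon),\qquad a^+=a+O(\varepsilon^{1/2}),\qquad(T^+,D^+)=\Phi_k(T,D)+O(\varepsilon^{1/2}),\tag{3.5}$$
$$\frac{(1-\mu)c}2\le\frac{\varepsilon^+}\varepsilon\le2c,\qquad\frac\varepsilon8\le\frac{|x^+|}{|x|}\le4\varepsilon.\tag{3.6}$$

*Proof.* By (3.3),
$$-s/\varphi=(e_i,t_i+\xi)+O(\varepsilon).\tag{3.7}$$
Since $G(z)=z+O(|z|^2)$, we have $x^+=O(\varepsilon|\varphi|)$, and in particular $x^+\in\Omega$. Moreover, $G(x^+)$ differs from the left side of (3.3) by $O(|x|^2)=O(\varepsilon^2|\varphi|)$. Because $\beta\ge\varepsilon/4$,
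$$G(x^+)=\varphi\beta\,[(e_{i'},t_{i'})+O(\varepsilon)].\tag{3.8}$$
The norms of $(e_1,t_1)$ and $(e_2,t_2)$ are nearly equal, so the bounds on $|x^+|/|x|$ follow.

Let $P=I-ss^T/|s|^2$ and
$$\tilde M=I+(\bar M-I)P=\begin{pmatrix}I&0\\\tilde T&\tilde D\end{pmatrix}.$$
Assumption 1 gives $G(x^+)-G(x)=s+O(\varepsilon^2|s|)$. So (1.5) becomes
$$M^+=\tilde M+\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix}P+O(\varepsilon^2).\tag{3.9}$$
By (3.7), $P=I-\mu_kuu^T+O(\varepsilon^{1/2})$ and $P(e_{i'},0)=(e_{i'},0)+O(\varepsilon)$. Hence
$$(\tilde T,\tilde D)=\Phi_k(T,D)+O(\varepsilon^{1/2}),\qquad\tilde Te_{i'}=t_{i'}+O(\varepsilon).\tag{3.10}$$

The diagonal blocks of $\tilde M$ are uniformly separated, since $|\tilde D|\le1/2$. Therefore $M^+$ has an $m$-dimensional invariant subspace at an angle $O(\varepsilon)$ from $\{0\}\times\mathbb R^m$. Choose an orthogonal $U=I+O(\varepsilon)$ whose last $m$ columns span it. By (3.8), rotating the first two columns through an angle $O(\varepsilon)$ makes the first block of $U^TG(x^+)$ parallel to $e_{i'}$. With $Q^+=QU$ we obtain the form (3.1), and
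$$(T^+,D^+)=(\tilde T,\tilde D)+O(\varepsilon),\qquad\Lambda^+=O(\varepsilon),\qquad\xi^+=O(\varepsilon).\tag{3.11}$$
The last estimate uses (3.8) and the second part of (3.10).

We next compute $\Lambda^+$. Write $[z]$ for the first block of $z$. The block form gives $\Lambda^+[U^Tz]=[U^T(M^+-I)z]$. By (3.9), every $z=O(1)$ in the kernel of $\tilde M-I$ therefore satisfies
$$\Lambda^+[z]=\Lambda[Pz]+O(\varepsilon^2).$$
Take first $z=-s/\varphi$. Then $Pz=0$ and $[z]=e_i+O(\varepsilon)$, so
$$\Lambda^+e_i=O(\varepsilon^2).\tag{3.12}$$
Take next $z=(e_{i'},(I-\tilde D)^{-1}\tilde Te_{i'})$, which also lies in that kernel. Then $[Pz]=e_{i'}+\kappa e_i+O(\varepsilon^{1/2})$, where Lemma 2.2(a) gives
$$\kappa=-\mu_kt_i^T(I-\tilde D)^{-1}\tilde Te_{i'}=(1-\mu)c+o(c)+O(\varepsilon^{1/2}).$$
The term $o(c)$ is uniform in $k$, as in §2. Using (3.2), we find
$$\Lambda^+e_{i'}=\kappa\varepsilon a+O(\varepsilon^{3/2}).$$
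This gives the estimates for $\varepsilon^+$ and $a^+$, and completes (3.5) and (3.6).

Finally, $|\Lambda^+e_i|$, $|\xi^+|$ and $|x^+|$ are $O(\varepsilon^2)$, $O(\varepsilon)$ and $O(\varepsilon^3)$, respectively. Since $\varepsilon^+\ge(1-\mu)c\varepsilon/2$, the three upper bounds in (3.2) hold for the new data when $\varepsilon$ is small enough. □

The following theorem is the main result of the paper.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, and let $q^2<\mu<1-\theta^2$. For every $\delta>0$ there is a nonempty open set $\mathcal U\subset\Omega\times\mathbb R^{n\times n}$ on which*
$$|x_0-x_*|<\delta,\qquad|I-J_*^{-1}B_0|<\mu^{-1/2}+\delta,\tag{3.13}$$
*and such that, for every $(x_0,B_0)\in\mathcal U$, Algorithm 1.1 generates an infinite sequence with the following properties.*

(a) *For every $k\ge0$, $B_k$ is nonsingular, the test (1.4) fails, and Step 2 performs exactly $n-1$ GMRES iterations.*

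(b) *The matrices $B_k$ converge to a matrix of rank $n-2$, and $|\det B_{k+1}/\det B_k-\mu|<\delta$ for every $k\ge0$.*

(c) *The iterates converge to $x_*$ Q-superlinearly. There are $c_1,c_2>0$ such that $e^{-c_1k^2}\le|x_k-x_*|\le e^{-c_2k^2}$ for all large $k$.*

*Proof.* Take $L$ valid for all the estimates in Lemmas 3.1 and 3.2, and put $r=\min\{\mu/2,q_0\}$. Choose $c$ and $\eta/c$ small enough for the preceding lemmas, and so that $L(2c)^{1/2}\le r$. This fixes $\Gamma$. Whenever $\varepsilon_k\le(2c)^k\varepsilon_0$, we have
$$\Gamma L^k\varepsilon_k^{1/2}\le\Gamma\varepsilon_0^{1/2}r^k.\tag{3.14}$$

Let $\varepsilon_0>0$ be small. Define $M_0$ by (3.1) with
$$Q=I,\qquad\Lambda=\frac{\varepsilon_0}{\sqrt2}(e_1+e_2)e_1^T,\qquad T=\tau[w_1,w_2-cw_1],\qquad D=\eta Z_{-2K}.$$
By the inverse function theorem, $G(x_0)=\varphi(e_1,\tau w_1)$ has a solution with $|x_0|<\varepsilon_0^2$ when $\varphi>0$ is small. This pair is admissible at stage $0$.

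All nearby pairs are admissible too, with nearby data. Indeed, the invariant subspace belonging to the eigenvalues near zero varies continuously with $M_0$, a small rotation of the first two basis vectors restores the form of $G(x_0)$, and the required inequalities are strict at our pair. Let $\mathcal U$ correspond to a small open neighborhood of this pair under $B_0=J_*M_0$.

Start from a point of $\mathcal U$. Suppose that the first $k$ steps were those of Lemma 3.2, that the pairs up to stage $k$ are admissible, and that their blocks $(T_j,D_j)$ satisfy (2.9). Then (3.6) gives (3.14). By summing (3.5), we see that $Q_k$ is as close to $I$, and $a_k$ as close to $(e_1+e_2)/\sqrt2$, as we wish. This holds uniformly in $k$, provided that $\varepsilon_0$ and $\mathcal U$ are small.

Since $r\le q_0$, Assumption 2 shows that the right side of (3.14) is an arbitrarily small fraction of $\theta_k$, again uniformly in $k$. Therefore:

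- the trial step is rejected, by Lemma 3.1(a), Lemma 2.2(a) and (2.2);
- none of $s^1,\dots,s^{n-2}$ satisfies (1.3), by Lemmas 3.1(b) and 2.2(d);
- $s^{n-1}$ satisfies (1.3), by (3.3).

So Lemma 3.2 describes step $k$. Since $r\le\mu/2$, the error in $(T_{k+1},D_{k+1})$ is at most $\eta^2(\mu/2)^k$ once $\Gamma\varepsilon_0^{1/2}\le\eta^2$. The entries of $a_{k+1}$ still exceed $1/2$. This closes the induction and proves (a).

By (3.5) and (3.14), $Q_k$ converges. Also $\Lambda_k\to0$ and $\det M_k=\det(I+\Lambda_k)\det D_k$. Hence (b) follows from Lemma 2.2(a), (b), if $c$, $\eta/c$ and $\varepsilon_0$ were taken small in terms of $\delta$.

By (3.6), the quotient $|x_{k+1}|/|x_k|$ lies between two geometric sequences that tend to zero. Taking products gives (c). Finally, $I-M_0$ is as close as we wish to
$$\begin{pmatrix}0&0\\-\tau[w_1,w_2]&I\end{pmatrix},$$
whose norm is $\sqrt{1+\tau^2}=\mu^{-1/2}$. This gives (3.13). □

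*Remarks.* Broyden's update is the case $\varphi(x,E)=E$ of the framework of [14], with the Frobenius norm. The runs in Theorem 3.1 satisfy every hypothesis of [14, Theorem 3.4] except the bound on $|B_k^{-1}|$. They also satisfy the Dennis–Moré condition, by (4.2) below, so that bound cannot be dropped from [14, Theorem 2.3] either.

The safeguard of Moré and Trangenstein [16] modifies (1.5) only when it would give $|\det B_{k+1}|<\sigma|\det B_k|$, for a fixed small $\sigma$. If $\sigma<1-\theta^2$, we can choose $\mu-\delta>\sigma$. The safeguard is then never activated, and Theorem 3.1 holds for the safeguarded method.

If $F$ is affine, Broyden's method with unit steps finds the root in at most $2n$ steps whenever it is well defined [9]. On $\mathcal U$, adding the test (1.4) and the inner solver destroys this finite termination.

## 4. SHARPNESS

In this section only Assumption 1 is needed. We keep the normalization of §2 and return to the usual meaning of $O$ and $o$.

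By [7, Theorem 2.3], all inexact-Newton sequences with relative residuals at most $\theta$ that start close enough to $x_*$ converge linearly in $|\cdot|_*$, with a common factor less than $1$. Put $E_k=M_k-I$ and $P_k=I-s_ks_k^T/|s_k|^2$. As in the bounded deterioration analysis of [5],
$$E_{k+1}=E_kP_k+R_k,\qquad\sum_k|R_k|\le C|x_0-x_*|,\tag{4.1}$$
where $R_k=(G(x_{k+1})-G(x_k)-s_k)s_k^T/|s_k|^2$ and $C$ does not depend on $B_0$. Since $R_kP_k=0$,
$$\|E_{k+1}\|_F^2=\|E_k\|_F^2-\frac{|E_ks_k|^2}{|s_k|^2}+|R_k|^2.$$
Every infinite run that starts near $x_*$ therefore satisfies
$$|E_ks_k|/|s_k|\to0.\tag{4.2}$$

The first result shows that $n-1$ cannot be replaced by $n$ in Theorem 3.1(a).

**Theorem 4.1.** *Suppose that Assumption 1 holds and that $x_0$ is close enough to $x_*$. The matrices $B_0$ for which Algorithm 1.1 runs forever, rejects every trial step, and performs $n$ GMRES iterations at every outer iteration form a set of Lebesgue measure zero.*

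*Proof.* The $n$th GMRES iterate solves (1.2) exactly. For all such $B_0$, the sequence $(x_k)$ is therefore Newton's sequence from $x_0$, and $P_k$ and $R_k$ do not depend on $B_0$. By (4.1),
$$E_k=E_0\Pi_k+W_k,\qquad|\Pi_k|\le1,\quad|W_k|\le1/2,$$
with $\Pi_k$ and $W_k$ independent of $B_0$. Fix a subsequence along which $(\Pi_k,W_k)\to(\Pi,W)$. The polynomial $E_0\mapsto\det(I+W+E_0\Pi)$ is nonzero at $E_0=0$, so its zero set has measure zero.

Outside that set, $M_k^{-1}$ exists and is bounded for large $k$ in the subsequence. Since $G(x_k)=-G'(x_k)s_k$, (4.2) gives
$$s_k^Q-s_k=M_k^{-1}(G'(x_k)-M_k)s_k=o(|s_k|)$$
along it. So (1.4) holds for some $k$, a contradiction. □

The second result concerns the size of the initial error. Its first half follows directly from [5] and [14].

**Theorem 4.2.** *Suppose that Assumption 1 holds.*

(a) *If $|I-J_*^{-1}B_0|<1$ and $x_0$ is close enough to $x_*$, then Algorithm 1.1 rejects only finitely many trial steps.*

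(b) *If $n\ge4$, the constant $1$ in (a) cannot be replaced by any larger constant that is independent of $\theta$ and $(\theta_k)$.*

*Proof.* By (4.1), $\sup_k|E_k|\le|E_0|+C|x_0-x_*|<1$ for $x_0$ near $x_*$. So $|B_k^{-1}|$ is bounded, and (a) follows from the theorem of Martínez quoted in §1.

For (b), let $R>1$, and choose $\mu\in(R^{-2},1)$, $0<\theta<\sqrt{1-\mu}$, $0<q<\sqrt\mu$, and $\theta_k=\theta q^{k+1}$. The proof of Theorem 3.1 gives a matrix $B_0$ with $|I-J_*^{-1}B_0|<R$. Letting $\varphi\to0$ there gives points $x_0$, arbitrarily close to $x_*$, for which every trial step is rejected. □

## 5. CONCLUSIONS

The bound on $|B_k^{-1}|$ in the theory of secant preconditioners is a real restriction. Under Assumptions 1 and 2, Algorithm 1.1 violates it on an open set of data and then pays $n-1$ inner iterations at every step. More smoothness of $F$, a smaller neighborhood of the root, and the exclusion of a null set of initial data all fail to remove the hypothesis. A test on the ratio of consecutive determinants with threshold below $1-\theta^2$ does not detect the failure. An initial relative error below $1$ does prevent it locally, and that constant is the best one valid for all tolerances.

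Our open sets are small and consist of ill-conditioned matrices, so the theorem does not say how often the failure occurs in practice. The proof uses left preconditioning and the zero initial guess for GMRES, and it does not settle the right-preconditioned case. For $n=4$ the forcing terms may tend to zero arbitrarily slowly. For $n\ge5$ we need geometric decrease, and we do not know whether $n-1$ inner iterations can persist on an open set when $\theta_k$ decreases like $1/k$.
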